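\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[body={6.5in,8.6in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\X{\mathcal{X}}
\def\R{\mathcal{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\M{\mathcal{M}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\II{\mathbb{I}}
\def\Ra{\mathfrak{R}}
\def\tv{\mathrm{tv}}
\def\miss{\mathrm{miss}}
\def\all{\mathrm{all}}
\def\rel{\mathrm{rel}}
\def\flip{\mathrm{flip}}

\title{On the Robustness of Weighted Average Losses\\ for Partial-Label Learning without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{partial-label learning} (PLL), every training instance comes with a set of candidate labels. Lv et al.\ proved that averaging a symmetric loss over the candidates recovers the Bayes classifier when the true label dominates the other candidates. Unless the candidates are generated uniformly, their theorems require the Bayes risk to be zero. We determine when this requirement can be removed. No loss fixed in advance can remove it, so we fit the weights of the average to the data, asking that instances and candidate sets look independent within each class. For the \emph{Flipping process} with arbitrary unknown flipping probabilities, the resulting learner is Bayes consistent whenever no two classes have the same feature distribution. For a general noise-free process and linearly independent classes, consistency is possible \emph{if and only if} a signed version of the domination condition holds. Its margin $\sigma$ gives an excess risk bound for every hypothesis class and every bounded loss. It also determines, up to factors polynomial in the number $k$ of classes, the optimal excess risk $\gamma/\sigma$ when a small fraction $\gamma$ of the sets is corrupted. For flipping probabilities at most $1-c$, the worst-case margin is $c^{k/2}$ up to factors depending only on $c$, while randomly perturbed probabilities have an inverse polynomial margin. We also remove separability for two processes that generate noisy candidate sets.
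\end{abstract}

\section{Introduction}

An annotator who cannot decide among several classes can still report a set of plausible ones. Such a set is a \emph{partial label} (PL), and PLL is the task of learning an ordinary classifier from PLs \cite{cour,liu}. A simple approach is to minimize the \emph{average PL} (APL) loss, which is the mean of a multi-class loss over the candidates.

Lv et al.\ \cite{lv} analyzed this approach under five generation processes. Their main theorem assumes that the Bayes risk $\R^*$ is zero and that no incorrect label always accompanies the true one, a condition called \emph{domination}. It concludes that the APL loss built on a symmetric loss is minimized by the Bayes classifier. For other bounded losses it bounds the gap in PLL risk by a constant. The assumption $\R^*=0$ is dropped only when the candidates are generated uniformly.

These two cases leave out a natural one. Annotators hesitate between classes that resemble each other, so the classes overlap, and the candidates are non-uniform in a way the learner does not know. This paper is about that case.

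\vspace{1em}\noindent
\textbf{Weights fitted to the data}\quad
The distribution of PLs at one instance does not determine its Bayes label (Example~\ref{ex}), so changing the loss function cannot help. However, all instances share one generation process, and this constrains how they can be labeled jointly. We replace the weights $1/|s|$ of the APL loss by weights under which the sample is compatible with a single process. The method uses no clean labels, no anchor points and no knowledge of the class priors.

\vspace{1em}\noindent
\textbf{Robustness analysis}\quad
Let $Q_y$ be the distribution of the PL given class $y$. Domination says that no nontrivial \emph{convex} combination of $Q_1,\dots,Q_k$ can pass for the PL distribution of one class. We show that, once separability is dropped, the exact condition is the same statement for \emph{affine} combinations. We call it \emph{signed domination}. It holds for every Flipping process and for almost every Filtered sampling process. Table~\ref{tab} compares the assumptions.

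\begin{table}[t]
\centering
\caption{Conditions for recovering the Bayes classifier under an unknown non-uniform process.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Process & Lv et al.\ \cite{lv} & This paper\\
\midrule
Flipping & $\R^*=0$ & pairwise distinct classes\\
Filtered sampling & $\R^*=0$, domination & independent classes, signed domination (necessary)\\
Confusing, uniform label noise & $\R^*=0$, domination & independent classes, signed domination\\
Global sampling & $\R^*=0$, domination & no positive bound on $\R^*$ suffices\\
Noisy flipping & not treated separately & independent classes, domination\\
\bottomrule
\end{tabular}
\end{table}

\vspace{1em}\noindent
\textbf{Contributions}
\begin{itemize}[topsep=0ex,itemsep=0ex,leftmargin=*]
\item We prove a finite-sample robustness theorem that assumes neither separability, nor uniform candidates, nor a symmetric loss (Theorem~\ref{thm:main}). In the separable noise-free case, the same learner needs only ordinary domination.
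\item We characterize the Filtered sampling processes for which separability can be removed (Theorem~\ref{thm:filtered}). For the Flipping process we weaken separability to distinctness of the classes, which cannot be dropped (Theorem~\ref{thm:flip}).
\item We give lower bounds, valid for all learners, that match the dependence on the margin under corruption. We also find the exact exponential order of the worst-case margin of the Flipping process (Theorems~\ref{thm:flip}, \ref{thm:lower} and~\ref{thm:chain}).
\end{itemize}

\vspace{1em}\noindent
\textbf{Paper organization}\quad
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:method} defines the weighted losses and the processes, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

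\textbf{Provable PLL with separable classes}\quad
Cour et al.\ \cite{cour} bounded the classification error by a multiple of the probability of predicting a non-candidate. Liu and Dietterich \cite{liu} and Cabannes et al.\ \cite{cabannes} obtained learnability and consistency under related non-ambiguity conditions. Wen et al.\ \cite{wen} treated class-dependent flipping, with Bayes consistency for deterministic labels. The analysis in \cite{lv} parallels the theory of symmetric losses for label noise \cite{ghosh}. Part~(3) of our Theorem~\ref{thm:main} uses the comparison argument of \cite{cour}. It is included to show that our learner retains the separable guarantee.

\vspace{1em}\noindent
\textbf{Provable PLL with overlapping classes}\quad
A known process of full rank can be inverted \cite{cid,rooyen}. Consistent methods also exist for uniform candidates \cite{feng} and for \emph{proper} PLs \cite{wu}, where the probability of a set does not depend on which of its members is true. General flipping probabilities violate properness. For complementary labels, consistent methods restrict the process or estimate it from anchor points or clean labels; see \cite{yu} and the survey \cite{wang}.

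The closest result is that of Katz-Samuels et al.\ \cite{katz}. They allow an unknown process of full rank and assume that the class-conditional distributions are \emph{jointly irreducible}, meaning that every distribution in their span lies in their convex hull. This is stronger than linear independence. It fails, for example, whenever all class posteriors are bounded away from zero. Our condition on the process is stronger than full rank, but it is necessary under linear independence alone, and it is automatic for the Flipping process.

\vspace{1em}\noindent
\textbf{Relevant learning problems}\quad
Several ideas we use come from neighboring problems. In missing-data analysis, a covariate that is independent of the observation mechanism given the outcome identifies that mechanism \cite{dh}. Sportisse et al.\ \cite{sportisse} apply this to semi-supervised learning, where a label is either revealed or hidden completely. Fixing a factorization through prescribed zeros goes back to factor analysis \cite{anderson}, and our choice of weights is a minimum-distance method in the sense of \cite{yatracos}.

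The Flipping process is a latent class model, and identifiability of such models is studied in \cite{hui,allman}. In particular, the qualitative uniqueness behind Theorem~\ref{thm:noisy} can also be derived from the extension of Kruskal's theorem by Lovitz and Petrov \cite{lovitz}. What that theorem adds is an explicit margin, and hence a risk bound.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup}

\textbf{Basic settings}\quad
Let $\X\subseteq\RR^d$ be a Borel set, let $k\ge3$, and let $(x,y)\in\X\times[k]$ follow the clean distribution. Write $\pi_y$ for the class priors and $P_y$ for the distribution of $x$ given $y$. As in \cite{lv}, a PL $s^\circ\subseteq[k]$ is drawn from a distribution $Q_y$, independently of $x$ given $y$. We call $Q=(Q_1,\dots,Q_k)$ the \emph{process}.

We also allow arbitrary corruption: the observed set $s$ is any random set with $\Pr(s\ne s^\circ)\le\gamma$. The setting of \cite{lv} is $\gamma=0$, with any noise included in $Q$. The learner sees the pairs $(x_t,s_t)$ from $n$ i.i.d.\ copies of $(x,y,s^\circ,s)$.

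The learner does not know $Q$. It knows a \emph{model} $\M=\M_1\times\dots\times\M_k$ that contains $Q$, where $\M_j$ is a set of distributions on $2^{[k]}$.

\vspace{1em}\noindent
\textbf{Notation}\quad
For a row vector $a\in\RR^k$ we write $aQ=\sum_ya_yQ_y$, and $e_j$ is the $j$-th unit vector. Let $H=\{b\in\RR^k:\sum_yb_y=0\}$. For vectors and signed measures, $\|\cdot\|_\tv=\frac12\|\cdot\|_1$. The integral of $\phi$ against $\nu$ is $\nu(\phi)$. We assume that suprema are measurable and that minima over hypotheses are attained.

\subsection{Robustness}

Let $\F$ be a hypothesis class and $\ell$ a loss that is bounded on $\F$, scaled so that $\ell(f(x),i)\in[0,1]$. Put
\[
\R(f)=\EE\,\ell(f(x),y),\qquad \R_\F=\inf_{f\in\F}\R(f),
\]
and let $\R^*$ be the infimum over all measurable $f$. We measure robustness by the clean excess risk $\R(\hat f)-\R_\F$. A learner is \emph{Bayes consistent} if $\R(\hat f)\to\R^*$ almost surely for the zero-one loss.

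Let $\G$ be a class of functions $\X\to[0,1]$ that contains the constant $1$ and every function $\ell(f(\cdot),i)$ with $f\in\F$ and $i\in[k]$. Its Rademacher complexity is $\Ra_n(\G)=\EE\sup_{g\in\G}\frac1n\sum_t\omega_tg(x_t)$, where the $\omega_t$ are independent uniform signs. Define $\mu(g)\in\RR^k$ by $\mu_i(g)=\EE[g(x)\II(y=i)]$. The following conditions replace separability.

\begin{definition}\label{def:classes}
The classes are \emph{independent} if the measures $\pi_1P_1,\dots,\pi_kP_k$ are linearly independent. They are \emph{distinct} if $P_y\ne P_z$ for any two classes of positive prior. The corresponding quantities for $\G$ are
\[
\tau=\inf_{\|v\|_\infty=1}\ \sup_{g\in\G}|\langle\mu(g),v\rangle|,\qquad
\kappa=\min_{y\ne z:\ \pi_y\pi_z>0}\ \sup_{g\in\G}|P_y(g)-P_z(g)|,
\]
with $\kappa=1$ if there is no such pair. Both lie in $[0,1]$.
\end{definition}

These conditions allow substantial overlap. The classes are independent if each has posterior above $1/2$ on some set of positive probability, because the vectors $\mu(g)$ of the indicators of those sets form a strictly diagonally dominant matrix. Similarly, if $\G$ contains the indicators of the decision regions of a classifier $h$, then
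\[
\tau\ \ge\ \min_i\big[\Pr(h(x)=i,\,y=i)-\Pr(h(x)=i,\,y\ne i)\big]\ \ge\ \min_i\pi_i-\Pr(h(x)\ne y).
\]

\section{Methodology}\label{sec:method}

\subsection{A Family of Weighted APL Losses}

We first show why the weights must depend on the data.

\begin{example}\label{ex}
Let $\X=\{0,1,\dots,k\}$. Each point $i\ge1$ has mass $(1-\rho)/k$ and label $i$, and the point $0$ has mass $\rho>0$. In the first problem, the posterior at $0$ is $(\frac23,\frac13,0,\dots,0)$. Class $1$ receives the extra candidate $2$ with probability $\frac12$, and all other PLs are singletons. The second problem exchanges the roles of classes $1$ and $2$.

Both are Flipping processes with Bayes error $\rho/3$. In both, the PL at $0$ is uniform on $\{1\},\{2\},\{1,2\}$, but the Bayes labels at $0$ differ. For a PL loss fixed in advance, the risk-minimizing outputs at $0$ depend only on this PL distribution. Every such loss therefore fails on one of the problems, however small $\rho$ is.

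If $\rho=1$, then $P_1=P_2$ and the two problems generate identically distributed data. In that case every learner fails.
\end{example}

Let $w=(w_1,\dots,w_n)$ consist of probability vectors on $[k]$. Define
\[
\hat\R_w(f)=\frac1n\sum_{t=1}^n\sum_{i=1}^kw_{ti}\,\ell(f(x_t),i),\qquad
\mu^w(g)=\frac1n\sum_{t=1}^ng(x_t)\,w_t .
\]
The APL loss is the case $w_{ti}=\II(i\in s_t)/|s_t|$.

To choose $w$, fix a finite family $\Phi$ of \emph{tests} $\phi:2^{[k]}\to[0,1]$ that contains the constant $1$, and put $\|\nu\|_\Phi=\max_{\phi\in\Phi}|\nu(\phi)|$. Our default is
\[
\Phi_\miss=\{u_B:B\subseteq[k]\},\qquad u_B(s)=\II(s\cap B=\emptyset).
\]
It has $\log|\Phi_\miss|=k\log2$, and $\|\cdot\|_\miss$ is a norm by M\"obius inversion. We also use the family $\Phi_\all$ of all $\{0,1\}$-valued tests. For signed measures of total mass zero, $\|\cdot\|_\all=\|\cdot\|_\tv$.

\begin{definition}[admissible weights]
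Given a tolerance $\varepsilon$, the weights $w$ are \emph{admissible} if there is $Q'\in\M$ such that
\begin{equation}\label{eq:adm}
\Big|\frac1n\sum_{t=1}^ng(x_t)\phi(s_t)-\big(\mu^w(g)Q'\big)(\phi)\Big|\le\varepsilon
\qquad\text{for all } g\in\G,\ \phi\in\Phi .
\end{equation}
If $\gamma=0$ and the model allows only PLs that contain the true label, we also require $w_{ti}=0$ for $i\notin s_t$.
\end{definition}

Our learner outputs $\hat f$, where $(\hat f,\hat w)$ minimizes $\hat\R_w(f)$ over $f\in\F$ and admissible $w$. If no weights are admissible, its output is arbitrary.

\subsection{Data Generation Processes}

\textbf{Filtered sampling process}\quad
Here $Q_y$ is any distribution on proper subsets of $[k]$ that contain $y$ \cite{lv}. The corresponding model $\M^\rel$ lets $\M_j^\rel$ be all distributions on sets that contain $j$. The domination condition of \cite[Theorem~1]{lv} is
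\[
c(Q)\doteq\min_{y\ne i}Q_y(i\notin s)>0 .
\]

\noindent
\textbf{Flipping process}\quad
Each label $i\ne y$ joins $y$ independently with probability $\eta^y_i<1$, conditioned on $s\ne[k]$ \cite{lv}. For $c>0$, let $\M^\flip(c)$ be the set of such processes with all $\eta_i^y\le1-c$.

\vspace{1em}\noindent
\textbf{Processes for noisy PLs}\quad
In the \emph{Confusing process} of \cite{lv}, the label $y$ is first changed to a noisy label $\bar y$, and the PL is then drawn from $Q_{\bar y}$ for some $Q\in\M^\rel$. In the \emph{Global sampling process} of \cite{lv}, $Q_y$ is any distribution on nonempty proper subsets. Domination then means that $i=y$ is the unique maximizer of $\EE_{Q_y}[\II(i\in s)/|s|]$.

We add the \emph{Noisy flipping process}, in which every label $i$, including $y$, enters the PL independently with probability $\eta^y_i$. Empty and full sets are kept. Its model $\M^{\mathrm{ind}}$ lets $\M^{\mathrm{ind}}_j$ be the product distributions under which $j$ has a largest inclusion probability.

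\subsection{Signed Domination}

\begin{definition}[signed domination]\label{def:sigma}
The \emph{margin} of $Q\in\M$ is
\[
\sigma_\Phi=\min_{j\in[k]}\ \inf_{b\in H\setminus\{0\}}\ \inf_{\nu\in\M_j}\ \frac{\|Q_j+bQ-\nu\|_\Phi}{\|b\|_\tv}.
\]
We say that $Q$ satisfies \emph{signed domination} if $\sigma_\miss>0$. Unless another model is named, margins refer to $\M^\rel$.
\end{definition}

By equivalence of norms, $\sigma_\miss>0$ if and only if $\sigma_\all>0$.

To see the relation to domination, take $\M^\rel$ and $\Phi_\all$, and restrict $a=e_j+b$ to be a probability vector. The distance from $aQ$ to $\M_j^\rel$ is then $\sum_{y\ne j}a_yQ_y(j\notin s)$, and $\|b\|_\tv=\sum_{y\ne j}a_y$. The restricted infimum is therefore exactly $c(Q)$. Definition~\ref{def:sigma} differs only in allowing negative coefficients.

\section{Theoretical Results}\label{sec:results}

We begin with the general bound. For $\delta\in(0,1)$, put
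\[
\xi_n=2\Ra_n(\G)+\sqrt{\frac{\log(8|\Phi|/\delta)}{2n}} .
\]

\begin{theorem}\label{thm:main}
Let $Q\in\M$ and $\varepsilon\ge2\xi_n+\gamma$. With probability at least $1-\delta$, admissible weights exist and the following statements hold.

(1) If $\tau\sigma_\Phi>0$, where the margin refers to $\M$, then every admissible $w$ satisfies
\[
\sup_{f\in\F}|\hat\R_w(f)-\R(f)|\le\frac{52k\varepsilon}{\tau\sigma_\Phi},
\qquad\text{and hence}\qquad
\R(\hat f)-\R_\F\le\frac{104k\varepsilon}{\tau\sigma_\Phi}.
\]

(2) If $\M=\M^\flip(c)$, $\Phi=\Phi_\miss$ and $\kappa>0$, then
\[
\R(\hat f)-\R_\F\le\frac{52k^3\varepsilon}{\kappa c^k}.
\]

(3) Suppose that $\M\subseteq\M^\rel$, $\gamma=0$ and $c(Q)>0$. Suppose also that, for some $\beta\in(0,1]$ and all $f\in\F$ and $x$, at most one label $i$ has $\ell(f(x),i)<\beta$. Then
\[
\R(\hat f)\le\frac{\R_\F+k\varepsilon}{\beta\,c(Q)} .
\]
\end{theorem}

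The learner does not need to know $\tau$, $\kappa$ or $\sigma_\Phi$. Parts (1) and (2) put no restriction on $\R_\F$, and $\F$ need not contain the Bayes classifier. For $\gamma=0$ and $\varepsilon=2\xi_n$, their bounds tend to zero whenever $\Ra_n(\G)$ does, for every bounded loss.

The loss condition in (3) holds for the zero-one loss with $\beta=1$. It also holds for all the bounded losses tabulated in \cite{lv}, because at most one softmax output exceeds $1/2$.

In Sections~\ref{sec:nf} and~\ref{sec:n} we take $\gamma=0$.

\subsection{Robustness to Noise-Free PLs}\label{sec:nf}

\begin{theorem}\label{thm:filtered}
There is one learner, depending on neither the process nor the clean distribution, for which the following holds for every Filtered sampling process $Q$ with $c(Q)>0$.

(1) The learner is Bayes consistent if $\R^*=0$. If $Q$ satisfies signed domination, it is also Bayes consistent for every clean distribution with independent classes.

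(2) Suppose that $Q$ violates signed domination, and let $r>0$. Then there are two problems, one with process $Q$ and one with a Filtered sampling process $Q'$ satisfying $c(Q')>0$, that have the same distribution of $(x,s)$ but no common Bayes classifier. Both have independent classes and Bayes error at most $r$. No learner is Bayes consistent on both.
\end{theorem}

Thus signed domination is exactly the condition under which $\R^*=0$ in \cite[Theorem~1]{lv} can be relaxed to independence. When it fails, even an arbitrarily small positive bound on the Bayes error is not enough. The condition can be checked directly in common cases.

\begin{proposition}\label{prop:margins}
Let $Q$ be a Filtered sampling process.

(1) $\sigma_\miss\ge\min_yQ_y(\{y\})$. In particular, Lebesgue-almost every $Q$ satisfies signed domination.

(2) Suppose that $Q_y(s)$, for $y\in s$, depends only on $|s|$. Let $\theta$ be the probability that two given incorrect labels are both absent. Then $\sigma_\miss\ge\theta/k$, which is positive whenever sets of size at most $k-2$ occur.

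(3) If the support of each $Q_y$ consists of all sets of size $k-1$ that contain $y$, then $\sigma_\miss=0$.
\end{proposition}

For the Flipping process no condition on the process is needed, and its product structure allows a weaker condition on the classes.

\begin{theorem}\label{thm:flip}
(1) There is one learner that is Bayes consistent for every Flipping process and every clean distribution with distinct classes.

(2) Every $Q\in\M^\flip(c)$ has $\sigma_\miss\ge\frac12c^{\lceil k/2\rceil}$.

(3) Let the probabilities $\eta^y_i$, $i\ne y$, be independent random variables in $[0,1-c]$ with densities at most $L$. Then $\sigma_\miss\ge c\delta/(4Lk^4)$ with probability at least $1-\delta$.
\end{theorem}

The assumption $\R^*=0$ in \cite[Theorem~3]{lv} makes the class-conditional distributions mutually singular. Part (1) asks only that they be different, and Example~\ref{ex} shows that this assumption cannot be dropped. By part (3), a small random perturbation of any flipping probabilities makes the bound in Theorem~\ref{thm:main}(1) polynomial in $k$, $1/c$, $L$ and $1/\tau$.

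\subsection{Robustness to Noisy PLs}\label{sec:n}

\begin{theorem}\label{thm:noisy}
With the Noisy flipping process, suppose that for some $c>0$ we have $\eta^y_y\ge c+\max\{\eta^y_i,\eta^i_y\}$ for all $i\ne y$. Then the margin with respect to $\M^{\mathrm{ind}}$ satisfies
\[
\sigma_\miss\ge\frac{c^{2k-1}}{3k^22^k}.
\]
\end{theorem}

Theorem~\ref{thm:main}(1) therefore gives vanishing excess risk although the true label is omitted at unknown, class-dependent rates.

For the Confusing process, \cite{lv} removes separability when both the label noise and the candidates are uniform. The candidates need not be uniform. Recall that $\ell$ is \emph{symmetric} if $\sum_i\ell(f(x),i)$ is constant.

\begin{corollary}\label{cor:confusing}
With the Confusing process, let the label noise be uniform with rate $\gamma_0<(k-1)/k$, and put $\lambda=1-k\gamma_0/(k-1)$. Suppose that $\ell$ is symmetric, that $\tau>0$, and that the candidate process $Q$ has $\sigma_\Phi>0$. The learner with model $\M^\rel$ and $\varepsilon\ge2\xi_n$ satisfies, with probability at least $1-\delta$,
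\[
\R(\hat f)-\R_\F\le\frac{208k\varepsilon}{\lambda^2\tau\sigma_\Phi}.
\]
\end{corollary}

Some structure in the noise is necessary.

\begin{corollary}\label{cor:global}
For every Global sampling process $Q$ that satisfies domination, the conclusion of Theorem~\ref{thm:filtered}(2) holds, with $Q'$ another Global sampling process that satisfies domination.
\end{corollary}

\subsection{Lower Bounds on the Estimation Error}

In this subsection $\X=\{0,\dots,k\}$, the loss is the zero-one loss, $\F$ contains all classifiers, and $\G$ consists of all indicator functions. The lower bounds hold for all learners, including randomized ones.

\begin{theorem}\label{thm:lower}
Let $Q\in\M$, $j\in[k]$, $\nu\in\M_j$, $\rho\in(0,\frac12]$, and $b\in H$ with $0<\|b\|_\tv\le\frac14$. Let $Q'$ be $Q$ with $Q_j$ replaced by $\nu$. Suppose that
\[
\|Q_j+bQ-\nu\|_\tv\le\max\{\gamma,\,1/(2n)\}.
\]
Then there are two problems, with processes $Q$ and $Q'$, corruption rate at most $\gamma$, Bayes error at most $\rho+\|b\|_\tv$ and $\tau\ge1/(4k)$, such that every learner has expected excess risk at least $\rho\|b\|_\tv/(4k^2)$ on one of them.

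In particular, suppose that each $\M_j$ is convex and that $\sigma_\all>0$ with respect to $\M$. For all sufficiently small $\gamma>0$ and every $n$, this gives the lower bound $\gamma/(16k^2\sigma_\all)$.
\end{theorem}

For comparison, when $\tau\ge1/(4k)$ the upper bound of Theorem~\ref{thm:main}(1) with $\Phi_\all$ and $\varepsilon=2\xi_n+\gamma$ tends to at most $416k^2\gamma/\sigma_\all$. The next result shows that the exponent $k/2$ in Theorem~\ref{thm:flip}(2) is exact.

\begin{theorem}\label{thm:chain}
Let $0<c<1$ and $m=\lfloor k/2\rfloor$. There is $Q\in\M^\flip(c)$ with $\sigma_\miss\le\sigma_\all\le c^{m-1}$. Moreover, suppose that $n\le c^{-(m-1)}$ or $\gamma\ge c^{m-1}$. Then every learner, even one that knows $Q$, has expected excess risk at least $(1-c)/16$ on some problem with process $Q$, corruption rate at most $\gamma$, $\tau\ge1/(2k)$ and $\kappa\ge1/(k+1)$.
\end{theorem}

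\noindent
\textbf{Remarks}\quad
Fix $c$ and a target excess risk below $(1-c)/16$. Consider the worst case over $\M^\flip(c)$ and over clean distributions with $\tau\ge1/(2k)$.
\begin{itemize}[topsep=0ex,itemsep=0ex,leftmargin=*]
\item The largest tolerable corruption rate is $c^{k/2}$, up to a factor $O(k^2)$.
\item The required sample size lies between $c^{-k/2}$ and $c^{-k}$, up to factors polynomial in $k$.
\item With separable classes, polynomially many samples suffice by Theorem~\ref{thm:main}(3). The exponential cost is therefore caused by class overlap, and knowing the process does not remove it.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

Average losses remain robust for overlapping classes and unknown non-uniform candidates once their weights are fitted to the data. For noise-free PLs and independent classes, signed domination is the exact condition on the process. For the Flipping process, distinct classes suffice.

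Our results are statistical. The admissibility constraint is bilinear, and we do not claim an efficient algorithm for it. We leave open the exact exponent of the worst-case sample size. We also leave open the Destructing process of \cite{lv} with unknown rates, which our bounds cover only through the corruption term $\gamma$.

\begin{thebibliography}{99}\small
\bibitem{lv} J.~Lv, B.~Liu, L.~Feng, N.~Xu, M.~Xu, B.~An, G.~Niu, X.~Geng, and M.~Sugiyama. On the robustness of average losses for partial-label learning. arXiv:2106.06152, 2021.
\bibitem{cour} T.~Cour, B.~Sapp, and B.~Taskar. Learning from partial labels. \emph{JMLR}, 12, 2011.
\bibitem{liu} L.-P.~Liu and T.~Dietterich. Learnability of the superset label learning problem. \emph{ICML}, 2014.
\bibitem{cabannes} V.~Cabannes, A.~Rudi, and F.~Bach. Structured prediction with partial labelling through the infimum loss. \emph{ICML}, 2020.
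\bibitem{wen} H.~Wen, J.~Cui, H.~Hang, J.~Liu, Y.~Wang, and Z.~Lin. Leveraged weighted loss for partial label learning. \emph{ICML}, 2021.
\bibitem{ghosh} A.~Ghosh, H.~Kumar, and P.~S.~Sastry. Robust loss functions under label noise for deep neural networks. \emph{AAAI}, 2017.
\bibitem{cid} J.~Cid-Sueiro. Proper losses for learning from partial labels. \emph{NeurIPS}, 2012.
\bibitem{rooyen} B.~van Rooyen and R.~C.~Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.
\bibitem{feng} L.~Feng, J.~Lv, B.~Han, M.~Xu, G.~Niu, X.~Geng, B.~An, and M.~Sugiyama. Provably consistent partial-label learning. \emph{NeurIPS}, 2020.
\bibitem{wu} Z.~Wu, J.~Lv, and M.~Sugiyama. Learning with proper partial labels. arXiv:2112.12303, 2021.
\bibitem{yu} X.~Yu, T.~Liu, M.~Gong, and D.~Tao. Learning with biased complementary labels. \emph{ECCV}, 2018.
\bibitem{wang} W.~Wang, G.~Niu, and M.~Sugiyama. Recent advances in weakly supervised learning: New supervision paradigms, assumption relaxations, and practical solutions. arXiv:2608.06896, 2026.
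\bibitem{katz} J.~Katz-Samuels, G.~Blanchard, and C.~Scott. Decontamination of mutual contamination models. \emph{JMLR}, 20, 2019.
\bibitem{dh} X.~D'Haultf{\oe}uille. A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics}, 154, 2010.
\bibitem{sportisse} A.~Sportisse, H.~Schmutz, O.~Humbert, C.~Bouveyron, and P.-A.~Mattei. Are labels informative in semi-supervised learning? Estimating and leveraging the missing-data mechanism. \emph{ICML}, 2023.
\bibitem{anderson} T.~W.~Anderson and H.~Rubin. Statistical inference in factor analysis. \emph{Third Berkeley Symposium}, 1956.
\bibitem{yatracos} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13, 1985.
\bibitem{hui} S.~L.~Hui and S.~D.~Walter. Estimating the error rates of diagnostic tests. \emph{Biometrics}, 36, 1980.
\bibitem{allman} E.~S.~Allman, C.~Matias, and J.~A.~Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37, 2009.
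\bibitem{lovitz} B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum of Mathematics, Sigma}, 11, 2023.
\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Concentration}

We use three standard facts \cite{mohri}.
\begin{itemize}[topsep=0ex,itemsep=0ex,leftmargin=*]
\item For a $[0,1]$-valued class with Rademacher complexity $\Ra$, each one-sided uniform deviation of empirical means is at most $2\Ra+\sqrt{\log(1/\delta')/(2n)}$ with probability at least $1-\delta'$.
\item Multiplying a class by a fixed $[0,1]$-valued function does not increase its complexity, by contraction.
\item The complexity of the sums, or of the pointwise maxima, of $k$ classes is at most the sum of their complexities.
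\end{itemize}
For each $\phi\in\Phi$, apply these facts to the classes $\{g(x)\phi(s)\}_{g\in\G}$ and $\{g(x)Q_y(\phi)\}_{g\in\G}$. Apply them also to the two classes, indexed by $f\in\F$,
\begin{equation}\label{eq:two}
\ell(f(x),y)=\sum_i\II(y=i)\ell(f(x),i),\qquad
\ell_{\min}(f(x),s)=1-\max_i\II(i\in s)\big(1-\ell(f(x),i)\big).
\end{equation}
There are at most $8|\Phi|$ one-sided events. With probability at least $1-\delta$, all deviations are at most $\xi_n$ for the classes indexed by $\G$, and at most $k\xi_n$ for those in \eqref{eq:two}. We work on this event.

Since $\EE[g(x)\phi(s^\circ)]=(\mu(g)Q)(\phi)$, we have
\begin{equation}\label{eq:dev}
\Big|\frac1n\sum_tg(x_t)\phi(s_t)-(\mu(g)Q)(\phi)\Big|\le\xi_n+\gamma .
\end{equation}
Let $w^\circ_t=e_{y_t}$ be the weights given by the true labels. Then $(\mu^{w^\circ}(g)Q)(\phi)=\frac1n\sum_tg(x_t)Q_{y_t}(\phi)$ is within $\xi_n$ of $(\mu(g)Q)(\phi)$. So $w^\circ$ satisfies \eqref{eq:adm} with $Q'=Q$. It is supported on the candidates whenever that is required, and it is therefore admissible.

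Now fix any admissible $w$ and a process $Q'$ for which \eqref{eq:adm} holds. Write $\mu'=\mu^w$ and $\Delta=2\varepsilon$. By \eqref{eq:adm} and \eqref{eq:dev},
\begin{equation}\label{eq:fit}
\|\mu(g)Q-\mu'(g)Q'\|_\Phi\le\Delta\qquad\text{for all }g\in\G .
\end{equation}
Both $\mu(g)$ and $\mu'(g)$ are nonnegative and have $\ell_1$ norm at most $1$. Since $\R(f)=\sum_i\mu_i(\ell(f(\cdot),i))$, and likewise for $\hat\R_w$ and $\mu'$,
\begin{equation}\label{eq:risk}
\sup_{f\in\F}|\hat\R_w(f)-\R(f)|\le k\sup_{g\in\G}\|\mu(g)-\mu'(g)\|_1 .
\end{equation}
As $\hat f$ minimizes $\hat\R_{\hat w}$, its excess risk is at most twice the left side for $w=\hat w$. For parts (1) and (2) it remains to bound $\|\mu(g)-\mu'(g)\|_1$.

\subsection{Part (1)}

Write $\sigma=\sigma_\Phi$ and $\zeta=2\Delta/\tau$. We show that
\[
\|\mu(g)-\mu'(g)\|_1\le13\zeta/\sigma=52\varepsilon/(\tau\sigma).
\]
This is trivial if $\zeta>\sigma/4$, so assume $\zeta\le\sigma/4$. Taking $\nu=Q_j$ in Definition~\ref{def:sigma} gives
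\begin{equation}\label{eq:inj}
\sigma\|b\|_\tv\le\|bQ\|_\Phi\le\|b\|_\tv\qquad(b\in H).
\end{equation}
In particular $\sigma\le1$, and $\Delta\le\zeta/2\le1/8$.

\emph{Step 1: expressing $Q$ through $Q'$.}
By \eqref{eq:fit} with $\phi=1$, the coordinate sums of $\mu(g)$ and $\mu'(g)$ differ by at most $\Delta$. Add a multiple of $e_1$ to $\mu'(g)$ to obtain $\mu''(g)$ with the same sum as $\mu(g)$. Then $\|\mu''(g)-\mu'(g)\|_1\le\Delta$ and $\|\mu(g)Q-\mu''(g)Q'\|_\Phi\le2\Delta$.

Let $W\subset\RR^{2k}$ be the closed convex hull of the points $\pm(\mu(g),\mu''(g))$, $g\in\G$. It is compact. In every pair $(m,m'')\in W$ the two vectors have equal sums, and $\|mQ-m''Q'\|_\Phi\le2\Delta$. The projection of $W$ on its first factor has support function $\sup_g|\langle\mu(g),v\rangle|\ge\tau\|v\|_\infty$, so it contains every $\tau e_i$.

Choose $K_i$ with $(\tau e_i,\tau K_i)\in W$, and let $K$ be the matrix with rows $K_i$. Its rows sum to one, and $\|Q_i-K_iQ'\|_\Phi\le\zeta$. Hence
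\begin{equation}\label{eq:K}
\|aQ-aKQ'\|_\Phi\le\zeta\|a\|_1\qquad(a\in\RR^k).
\end{equation}

\emph{Step 2: $K^{-1}$ exists and is close to the identity.}
If $aK=0$, then $a\in H$, and \eqref{eq:inj} and \eqref{eq:K} give $\sigma\|a\|_\tv\le2\zeta\|a\|_\tv$. So $a=0$, and $K$ is invertible. The rows of $K^{-1}$ sum to one.

Fix $j$ and put $b=e_jK^{-1}-e_j\in H$. Then $(e_j+b)KQ'=Q'_j\in\M_j$. By Definition~\ref{def:sigma} and \eqref{eq:K},
\[
\sigma\|b\|_\tv\le\|Q_j+bQ-Q'_j\|_\Phi\le\zeta(1+2\|b\|_\tv).
\]
Therefore $\|e_jK^{-1}-e_j\|_1\le4\zeta/\sigma$ for every $j$.

\emph{Step 3: comparing $\mu$ and $\mu'$.}
Fix $g$, and put $m=\mu(g)$, $m''=\mu''(g)$ and $a=m''K^{-1}$. Since $\|m''\|_1\le9/8$, Step~2 gives $\|a-m''\|_1\le4.5\,\zeta/\sigma$. Also $a-m\in H$, so
\[
\sigma\|a-m\|_\tv\le\|aQ-m''Q'\|_\Phi+\|m''Q'-mQ\|_\Phi\le\zeta(1+2\|a-m\|_\tv)+\zeta .
\]
Thus $\|a-m\|_1\le8\zeta/\sigma$. Finally, $\|m''-\mu'(g)\|_1\le\Delta\le0.5\,\zeta/\sigma$. The three bounds add up to $13\zeta/\sigma$. \qed

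\subsection{Part (2)}

For a Flipping process, put $N_{yi}=1-\eta^y_i$ for $i\ne y$, and $N_{yy}=0$. With $M_y=(1-\prod_{i\ne y}\eta_i^y)^{-1}\ge1$,
\begin{equation}\label{eq:prod}
Q_y(u_B)=M_y\prod_{i\in B}N_{yi}\qquad(B\ne\emptyset).
\end{equation}
Define
\[
q_y=Q_y(\{y\})\ge c^{k-1},\qquad r_{yz}=1/N_{yz}\in[1,1/c]\quad(z\ne y),\qquad \alpha_y(g)=q_y\mu_y(g).
\]
Primes denote the same quantities for $Q'$ and $\mu'$. We first compare $r$ with $r'$, and then $q$ with $q'$.

Taking $B=[k]\setminus\{y\}$ in \eqref{eq:fit} gives $|\alpha_y(g)-\alpha'_y(g)|\le\Delta$. The set $B=[k]\setminus\{y,z\}$ is nonempty because $k\ge3$, and for it $(\mu(g)Q)(u_B)=\alpha_y(g)r_{yz}+\alpha_z(g)r_{zy}$. Combining these facts,
\begin{equation}\label{eq:pair}
\big|\alpha_y(g)(r_{yz}-r'_{yz})+\alpha_z(g)(r_{zy}-r'_{zy})\big|\le\Delta+2\Delta/c\le3\Delta/c .
\end{equation}
Suppose $\pi_y>0$. Put $X=q_y\pi_y(r_{yz}-r'_{yz})$ and $Y=q_z\pi_z(r_{zy}-r'_{zy})$. With $g=1$, \eqref{eq:pair} gives $|X+Y|\le3\Delta/c$. If $\pi_z=0$, this bounds $|X|$. Otherwise \eqref{eq:pair} reads $|XP_y(g)+YP_z(g)|\le3\Delta/c$, so $|X|\,|P_y(g)-P_z(g)|\le6\Delta/c$ for all $g$. In both cases $|X|\le6\Delta/(c\kappa)$. Hence $D_y=\sum_{z\ne y}|r_{yz}-r'_{yz}|$ satisfies
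\[
\pi_yD_y\le\frac{6(k-1)\Delta}{\kappa c^k}.
\]

For $T\subsetneq[k]\setminus\{y\}$ we have $Q_y(\{y\}\cup T)=q_y\prod_{i\in T}(r_{yi}-1)$. Summing over $T$ gives
\[
\frac1{q_y}=\sum_{T\subsetneq[k]\setminus\{y\}}\ \prod_{i\in T}(r_{yi}-1).
\]
Each partial derivative of the right side is a sum of some of its own terms, all of which are nonnegative when $r\ge1$. The partial derivatives of its logarithm therefore lie in $[0,1]$, and $q_y/q'_y\ge\exp(-D_y)\ge1-D_y$. It follows that
\[
\mu'_y(g)\ge\frac{q_y\mu_y(g)-\Delta}{q'_y}\ge\mu_y(g)-\pi_yD_y-\frac{\Delta}{c^{k-1}}\ge\mu_y(g)-\frac{6k\Delta}{\kappa c^k}.
\]
The resulting inequality is trivial when $\pi_y=0$. The sums of $\mu(g)$ and $\mu'(g)$ differ by at most $\Delta$, so
\[
\|\mu(g)-\mu'(g)\|_1\le2\sum_y\big(\mu_y(g)-\mu'_y(g)\big)_++\Delta\le\frac{13k^2\Delta}{\kappa c^k}.
\]
Now apply \eqref{eq:risk} with $\Delta=2\varepsilon$. \qed

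\subsection{Part (3)}

For nonempty $s$, $\ell_{\min}(f(x),s)=\min_{i\in s}\ell(f(x),i)$. Fix $f$, $x$ and $y$, and let $i_0$ be a label of smallest loss. If $i_0=y$, then $\ell_{\min}=\ell(f(x),y)$. Otherwise $i_0\notin s$ with probability at least $c(Q)$, and in that event $\ell_{\min}\ge\beta\ge\beta\,\ell(f(x),y)$. Thus $\EE\,\ell_{\min}(f(x),s)\ge\beta c(Q)\R(f)$.

The weights $\hat w$ are supported on the candidates, and $w^\circ$ is admissible. So for every $f\in\F$,
\[
\beta c(Q)\R(\hat f)\le\frac1n\sum_t\ell_{\min}(\hat f(x_t),s_t)+k\xi_n
\le\hat\R_{\hat w}(\hat f)+k\xi_n\le\hat\R_{w^\circ}(f)+k\xi_n\le\R(f)+2k\xi_n .
\]
Take the infimum over $f$ and use $2\xi_n\le\varepsilon$. \qed

\section{Proofs of the Lower Bounds}

We use Le Cam's two-point argument. Suppose that the excess risks of every classifier on two problems sum to at least $\Lambda$. Suppose also that the two distributions of the observed sample are within total variation distance $1/2$. Integrating against the minimum of these distributions shows that every learner has expected excess risk at least $\Lambda/4$ on one of the problems.

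The second condition can be arranged whenever the two distributions of $(x,s^\circ)$ have the same $x$-marginal and are at distance $D\le\max\{\gamma,1/(2n)\}$. If $D\le1/(2n)$, use no corruption, so that the samples are at distance at most $nD$. If $D\le\gamma$, corrupt the second problem by a maximal coupling at each $x$. This changes the set with probability $D$ and makes the observed distributions equal.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $h=\|b\|_\tv$, and let $b^-\ge0$ be the negative part of $b$. Then $\|b^-\|_1=h$ and $\|b\|_\infty\le h$. Give mass $\rho$ to the point $0$ and mass $(1-\rho)/k$ to each other point. The problem with process $Q'$ has posteriors
\[
p'(0)=\frac1k\mathbf 1-\frac{b}{2k},\qquad p'(j)=(1-h)e_j+b^-,\qquad p'(i)=e_i\quad(i\in[k]\setminus\{j\}).
\]
The problem with process $Q$ has posteriors $p(x)=p'(x)+p'_j(x)\,b$. Thus $p(i)=e_i$ for $i\in[k]\setminus\{j\}$, $p(j)\ge(1-h)e_j$ coordinatewise, and
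\[
p(0)=\frac1k\mathbf1+\frac{1-b_j}{2k}\,b .
\]
All of these are probability vectors.

In both problems each point $i\ge1$ has label $i$ with probability at least $1-h$. So the Bayes error is at most $\rho+h$, and the indicators of these points give $\tau\ge(1-\rho)(1-2h)/k\ge1/(4k)$. Moreover,
\[
p(x)Q-p'(x)Q'=p'_j(x)\,(Q_j+bQ-\nu),
\]
so $D\le\|Q_j+bQ-\nu\|_\tv$.

Predicting $i$ at the point $0$ has conditional regret at least $(\max_yb_y-b_i)/(4k)$ under $p$, and at least $(b_i-\min_yb_y)/(4k)$ under $p'$. If $b$ has $k_+$ positive and $k_-$ negative entries, then
\[
\max_yb_y-\min_yb_y\ge h/k_++h/k_-\ge4h/k .
\]
We may therefore take $\Lambda=\rho h/k^2$, which proves the first claim.

For the second claim, choose $j,b,\nu$ whose ratio in Definition~\ref{def:sigma} is at most $2\sigma_\all$. For $t\in(0,1]$, replacing $(b,\nu)$ by $(tb,(1-t)Q_j+t\nu)$ preserves the ratio and keeps $\nu$ in $\M_j$. For small $\gamma$ we can thus arrange $\|b\|_\tv=\gamma/(2\sigma_\all)\le1/4$. Apply the first claim with $\rho=1/2$. \qed

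\subsection{Proof of Theorem~\ref{thm:chain}}

Take disjoint sets $A_1,A_2\subset[k]$ of size $m$. Let $\eta^y_i=0$ if $i<y$ and $i,y$ lie in the same set $A_l$. Let $\eta^y_i=1-c$ for all other $i\ne y$. This defines $Q$.

Let $U$ be the distribution that includes every label independently with probability $1-c$. The event $E_l=\{s\cap A_l\ne\emptyset,\ s\ne[k]\}$ is the disjoint union of the events
\[
F_y=\{\min(s\cap A_l)=y,\ s\ne[k]\},\qquad y\in A_l,
\]
and $U(\cdot\mid F_y)=Q_y$. Let $p^l$ be the probability vector supported on $A_l$ with $p^l_y=U(F_y\mid E_l)$. Then $p^lQ=U(\cdot\mid E_l)$.

We have $U(E_1)=U(E_2)\ge(1-c^m)c$, because $E_l$ occurs whenever $s$ meets $A_l$ and misses one fixed label outside $A_l$. Hence
\[
\|p^1Q-p^2Q\|_\tv=\frac{U(E_1\setminus E_2)}{U(E_1)}=\frac{(1-c^m)c^m}{U(E_1)}\le c^{m-1}.
\]
Since $\|p^1-p^2\|_\tv=1$, taking $b=p^1-p^2$ and $\nu=Q_j$ gives $\sigma_\all\le c^{m-1}$.

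Define two problems as follows. Each point $i\ge1$ has mass $1/(2k)$ and label $i$. The point $0$ has mass $1/2$ and posterior $p^l$ in problem $l$. The indicators of the points $i\ge1$ give $\tau\ge1/(2k)$ and $\kappa\ge1/(k+1)$. Also $D\le c^{m-1}/2\le\max\{\gamma,1/(2n)\}$.

With $\eta=1-c$, the smallest label of $A_l$ has posterior at least
\[
\frac{\eta(1-\eta^{k-1})}{1-\eta^k}\ge\frac{k-1}{k}\,\eta\ge\frac\eta2
\]
under $p^l$. Any prediction at $0$ has posterior zero in at least one of the problems. So we may take $\Lambda=\eta/4$. \qed

\section{Proofs for Noise-Free PLs}

\subsection{Proofs of Theorem~\ref{thm:filtered} and Theorem~\ref{thm:flip}(1)}

\emph{Consistency.}
Fix a countable algebra $\mathcal A$ that generates the Borel sets of $\X$. Enumerate the classifiers whose decision regions lie in $\mathcal A$, and let $\F_n$ consist of the first $n$. Every Borel set can be approximated in measure by sets of $\mathcal A$, so $\R_{\F_n}\to\R^*$ for the zero-one loss.

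Let $\G_n$ consist of the constant $1$ and the functions $\II(f(\cdot)\ne i)$ with $f\in\F_n$. By Massart's lemma, $\Ra_n(\G_n)\le\sqrt{2\log(kn+1)/n}$. Run the learner with $\F_n$, $\G_n$, $\Phi_\miss$ and $\delta=(n+1)^{-2}$. Set $\varepsilon_n=2\xi_n$, with $\Ra_n(\G_n)$ replaced by this bound. Then $\varepsilon_n=O(\sqrt{(k+\log n)/n})$. By the Borel--Cantelli lemma, almost surely the conclusions of Theorem~\ref{thm:main} hold for all large $n$.

The indicator of each set in $\mathcal A$ eventually belongs to $\G_n$, and a finite signed measure that vanishes on $\mathcal A$ is zero. If the classes are independent, the vectors $\mu(g)$ of finitely many such indicators therefore span $\RR^k$. So $\tau$, which is nondecreasing in $n$, is eventually positive. If the classes are distinct, the same holds for $\kappa$.

With the model $\M^\rel$, parts (3) and (1) of Theorem~\ref{thm:main} now give Theorem~\ref{thm:filtered}(1). For Theorem~\ref{thm:flip}(1), use the model $\M^\flip(c_n)$ with $c_n=1/\log(n+2)$. It eventually contains $Q$, and $\varepsilon_nc_n^{-k}\to0$, so Theorem~\ref{thm:main}(2) applies.

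\emph{Necessity.}
The set $\M^\rel_j$ is a polytope, so the cone $C_j=\{t(\nu-Q_j):t\ge0,\ \nu\in\M^\rel_j\}$ is finitely generated and hence closed. The distance from $Q_j+bQ$ to $\M^\rel_j$ is at least the distance from $bQ$ to $C_j$. The latter is continuous and positively homogeneous in $b$. By compactness of the unit sphere of $H$, $\sigma_\miss=0$ implies that $bQ\in C_j$ for some $j$ and some nonzero $b\in H$.

Scale $b$ down so that $\nu=Q_j+bQ\in\M^\rel_j$ and $\|b\|_\tv\le\min\{\frac14,\frac r2,\frac12c(Q)\}$. The process $Q'$ obtained by replacing $Q_j$ with $\nu$ has $c(Q')\ge c(Q)/2$ and gives no mass to $[k]$. Apply the construction of Theorem~\ref{thm:lower} with $\rho=\min\{\frac12,\frac r2\}$. It has $D=0$, $\Lambda>0$ and $\tau>0$, and it does not depend on $n$. This proves Theorem~\ref{thm:filtered}(2). \qed

\subsection{Proofs of Proposition~\ref{prop:margins} and Theorem~\ref{thm:flip}(2),(3)}

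Fix $j$, $b\in H$ and $\nu\in\M^\rel_j$, and let $D=\|Q_j+bQ-\nu\|_\miss$. If $j\in B$, then $Q_j(u_B)=\nu(u_B)=0$. Also $Q_y(u_B)=0$ for all $y\in B$. Therefore
\begin{equation}\label{eq:test}
\Big|\sum_{y\notin B}b_yQ_y(u_B)\Big|=|(bQ)(u_B)|\le D\qquad\text{whenever }j\in B .
\end{equation}
Partition $[k]\setminus\{j\}$ into sets $I$ and $J$ such that $b$ is nonnegative on one and nonpositive on the other. Name them so that $|J|\le|I|$. Put $b_I=\sum_{y\in I}|b_y|$ and $b_J=\sum_{y\in J}|b_y|$. Since $|b_j|=|b_I-b_J|$,
\begin{equation}\label{eq:max}
\|b\|_\tv=\max\{b_I,b_J\}.
\end{equation}
For $B=J\cup\{j\}$ or $B=I\cup\{j\}$, all terms of the sum in \eqref{eq:test} have the same sign, so they cannot cancel.

\emph{Proposition~\ref{prop:margins}(1).}
For $y\notin B$ we have $Q_y(u_B)\ge Q_y(\{y\})$. The two choices of $B$ above give $\max\{b_I,b_J\}\cdot\min_yQ_y(\{y\})\le D$.

\emph{Proposition~\ref{prop:margins}(2).}
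The value $Q_y(u_{\{j\}})$ is the same for all $y\ne j$, and it is at least $\theta$. The choices $B=\{j\}$ and $B=\{i,j\}$ give $|b_j|\le D/\theta$ and $|b_i+b_j|\le D/\theta$. So $\|b\|_\infty\le2D/\theta$ and $\|b\|_\tv\le kD/\theta$.

\emph{Proposition~\ref{prop:margins}(3).}
Since $\dim H\ge2$, some nonzero $b\in H$ makes $bQ$ vanish at the set $[k]\setminus\{j\}$. The distribution $Q_j$ is positive on all other sets of size $k-1$. Thus $Q_j+t\,bQ\in\M_j^\rel$ for small $t>0$.

\emph{Theorem~\ref{thm:flip}(2).}
Put $S_I=\sum_{y\in I}|b_y|M_yN_{yj}\ge c\,b_I$, and define $S_J\ge c\,b_J$ in the same way. By \eqref{eq:prod} and \eqref{eq:test}, the choice $B=J\cup\{j\}$ gives $c^{|J|}S_I\le D$. The choice $B=\{j\}$ gives $|S_I-S_J|\le D$. Hence $\max\{S_I,S_J\}\le2Dc^{-|J|}$, and \eqref{eq:max} yields $\|b\|_\tv\le2Dc^{-|J|-1}$. Finally, $|J|+1\le\lceil k/2\rceil$.

\emph{Theorem~\ref{thm:flip}(3).}
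Fix $y\ne j$. Consider the $k-2$ homogeneous equations
\[
h_0+\sum_{i\in[k]\setminus\{y,j\}}h_iN_{zi}=0\qquad(z\in[k]\setminus\{y,j\})
\]
in $k-1$ unknowns. Choose a solution with $\|h\|_1=1$ as a measurable function of the rows $z\ne y,j$ of $N$. It is independent of row $y$.

There is at least one equation, so $|h_0|\le\sum_{i\ne0}|h_i|$. Hence $|h_i|\ge1/(2k)$ for some $i\ne0$. By the density bound, $|h_0+\sum_ih_iN_{yi}|<t$ has probability at most $4kLt$. Take $t=\delta/(4Lk^3)$. With probability at least $1-\delta$, this event occurs for no pair $(y,j)$.

Now let $\phi=h_0u_{\{j\}}+\sum_ih_iu_{\{i,j\}}$. By \eqref{eq:prod},
\[
Q_z(\phi)=M_zN_{zj}\Big(h_0+\sum_ih_iN_{zi}\Big).
\]
This is zero for $z\ne y$, and has absolute value at least $ct$ for $z=y$. By \eqref{eq:test} and $\|h\|_1=1$, we get $ct\,|b_y|\le D$. Then \eqref{eq:max} gives $\|b\|_\tv\le kD/(ct)$, so $\sigma_\miss\ge ct/k$. \qed

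\section{Proofs for Noisy PLs}

\subsection{Proof of Theorem~\ref{thm:noisy}}

Put $N_{yi}=1-\eta^y_i$ for all $y$ and $i$. The assumption says that $N_{yi}-N_{ii}\ge c$ and $N_{yi}-N_{yy}\ge c$ for $i\ne y$.

Fix $j$, $b\in H$ and $\nu\in\M_j^{\mathrm{ind}}$. Let $\theta_i=\nu(u_{\{i\}})$, so that $\theta_j=\min_i\theta_i$. Put $a=e_j+b$ and $D=\|aQ-\nu\|_\miss$. Consider a product $\psi$ of factors $u_{\{i\}}-t_i$ over distinct labels $i$, with all $t_i\in[0,1]$. It is a combination of the tests $u_B$ whose coefficients have absolute sum at most $2^k$. Hence
\begin{equation}\label{eq:psi}
|(aQ)(\psi)-\nu(\psi)|\le2^kD .
\end{equation}
Let $\psi_y=\prod_{i\ne y}(u_{\{i\}}-N_{ii})$. By independence of the coordinates, $Q_z(\psi_y)=0$ for $z\ne y$, and $Q_y(\psi_y)\ge c^{k-1}$.

Choose $z$ with $a_z\ge1/k$. The function $\psi_z\cdot(u_{\{z\}}-\theta_z)$ has mean zero under $\nu$ and under every $Q_y$ with $y\ne z$. So \eqref{eq:psi} gives
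\[
|N_{zz}-\theta_z|\le k2^kD/c^{k-1}.
\]
For $y\ne z$, the product $\psi_y$ contains the factor $u_{\{z\}}-N_{zz}$, so $|\nu(\psi_y)|\le|\theta_z-N_{zz}|$. Applying \eqref{eq:psi} to $\psi_y$ gives $|a_y|\le(k+1)2^kD/c^{2k-2}$. With $\Gamma=k^22^kD/c^{2k-2}$, we obtain
\[
\|a-e_z\|_\tv+D\le\sum_{y\ne z}|a_y|+D\le\Gamma .
\]
If $z=j$, then $\|b\|_\tv\le\Gamma$. Suppose $z\ne j$. The last display implies $\|Q_z-\nu\|_\miss\le\Gamma$, so
\[
c\le N_{zj}-N_{zz}\le\theta_j-\theta_z+2\Gamma\le2\Gamma .
\]
Then $\|b\|_\tv\le\Gamma+1\le3\Gamma/c$. In both cases $\|b\|_\tv\le3k^22^kD/c^{2k-1}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:confusing} and~\ref{cor:global}}

For Corollary~\ref{cor:confusing}, apply Theorem~\ref{thm:main}(1) with $\bar y$ as the label. The noise matrix is $T=\lambda I+\frac{1-\lambda}{k}\mathbf1^\top\mathbf1$, and $\mu(g)$ becomes $\mu(g)T$. The inverse $T^{-1}=\lambda^{-1}(I-\frac{1-\lambda}k\mathbf1^\top\mathbf1)$ has $\ell_\infty$ operator norm at most $2/\lambda$. So the quantity $\tau$ for $(x,\bar y)$ is at least $\lambda\tau/2$, and the excess risk with respect to $\bar y$ is at most $208k\varepsilon/(\lambda\tau\sigma_\Phi)$.

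For a symmetric loss, the identity of \cite{ghosh} gives
\[
\EE\,\ell(f(x),\bar y)=\lambda\R(f)+\frac{1-\lambda}{k}\,\EE\sum_i\ell(f(x),i),
\]
where the last term does not depend on $f$. Dividing by $\lambda$ gives the claim.

For Corollary~\ref{cor:global}, take $i\ne j$ and $b=t(e_i-e_j)$. Then $\nu=Q_j+bQ=(1-t)Q_j+tQ_i$ is a distribution on nonempty proper subsets. For small $t>0$ it still satisfies the strict domination inequalities of class $j$. Apply the construction of Theorem~\ref{thm:lower} with $t$ and $\rho$ small enough that $\rho+t\le r$. It has $D=0$, $\Lambda>0$ and $\tau>0$. \qed

\end{document}
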